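# Steady-Hand Bandits: Stretched-Exponential Minimax Regret for Nonstationary, Noise-Free Analytic Payouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for nonstationary bandits with very many arms usually assume Lipschitz payouts. Their worst-case regret per round then decays at best polynomially in the window $T_w$, the number of rounds over which the environment changes. The Quick-Draw policy of Everett et al. is designed for this setting, but its baseline test bed is a noise-free Gaussian random field. We ask how small the regret can be when such an environment is analytic.

For arms in $[-1,1]^d$, exact observations, and payouts that are bounded and analytic on a fixed complex neighborhood in space and time, the minimax regret for large $T_w$ is $\Theta(1)+T\exp(-\Theta(T_w^{1/(d+1)}))$. For entire payouts that grow no faster than a squared-exponential Gaussian field, the exponent becomes $(T_w\ln^dT_w)^{2/(2d+1)}$. No convexity or margin condition is needed. The upper bounds come from an index policy that, after a warm-up, plays an almost optimal arm in every round. For the first class with $d=1$, we also determine the order of the exponent at every Gaussian noise level $\sigma\le1$.

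## 1 Introduction

In a nonstationary bandit problem, a policy chooses an arm $x_s\in\mathcal X$ in each round $s$ and sees only that arm's payout. We take $\mathcal X=[-1,1]^d$ and measure time in units of the environment's timescale. Round $s$ occurs at $t_s=s/T_w$, where the integer $T_w$ is the window size of Everett et al. [1]. With mean payout $\mu(x,t)$, the regret is

$$r_s=\max_{x\in\mathcal X}\mu(x,t_s)-\mu(x_s,t_s),\qquad R_T=\sum_{s=1}^Tr_s .$$

The Quick-Draw policy [1] targets problems with more arms than rounds in a window. It shares observations across space and time, on the assumption that $\mu$ is Lipschitz in both. Under that assumption alone, no policy can guarantee regret $o(1/T_w)$ per round, even without noise (Appendix A.3).

The simulations in [1] suggest a different question. Their payouts are Gaussian random fields, and their baseline noise level is zero. If the covariance is squared exponential, such a field is analytic, so the payouts near the best arm determine all the others. A policy might then never need to visit a bad arm.

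The difficulty is that the policy gets only one observation per round, and the environment decides where that observation is cheap. The maximizer can stand still, oscillate or jump among many peaks. Along any such path, the policy must learn enough to foresee the next jump.

We show that this is possible and find the limit.

1. **A policy.** For noise-free analytic payouts and large $T_w$, it has regret at most $e^{-c\Lambda}$ in every round after a warm-up. Here $\Lambda$ is one of the two exponents in the abstract (Theorem 2).
2. **A matching lower bound.** Every policy, randomized or not, has worst-case regret at least $c+Te^{-C\Lambda}$ at every horizon (Theorem 3).
3. **The test bed.** On a continuum, squared-exponential version of the noise-free test bed of [1], the expected regret is at most $C+T\exp(-c(T_w\ln T_w)^{2/3})$ (Corollary 1).
4. **The price of noise.** For bounded analytic payouts with $d=1$ and Gaussian noise of level $\sigma\le1$, the long-run minimax regret per round is $\exp(-\Theta(\min\{\sqrt{T_w},\,\ln T_w+\sqrt{\ln(1/\sigma)}\}))$ (Theorem 4).

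The exponent $T_w^{1/(d+1)}$ is also the classical one for recovering an analytic function of $d+1$ variables from $T_w$ freely placed samples. Confining every sample to almost optimal arms therefore costs only a constant factor in the exponent.

## 2 Review of Existing Methods

The regret theorem of [1] covers stationary payouts only. With the prescribed bandwidth, its factor $C^2$ is at least the horizon, so it does not conflict with Kleinberg's $T^{2/3}$ lower bound [2]. We do not use it.

Slivkins and Upfal [3] studied regret per round as a function of the speed of change. Minimax rates are now known for nonstationary Lipschitz bandits [4], for finitely many arms with Hölder drift [5, 6], and for an interval of arms with Hölder drift of order at most two [7]. Zhang [8] finds the noise-free rate for finitely many arms under a variation budget. All of these rates are polynomial.

The bounds for time-varying Gaussian process bandits under Markov drift [9, 10] or a variation budget [11] are also polynomial. The closest work on smooth temporal kernels is by Bardou and Thiran [12]. They prove that noisy observations force linear regret whenever the temporal spectrum has a continuous part. They note that their constant is very small and leave tracking guarantees open. Exponentially small noise-free regret is known for stationary Gaussian process payouts with a nondegenerate maximum [13]. In that setting a discarded region never has to be reconsidered.

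Learning from a small deterministic perturbation of the current action is the central idea of extremum seeking, which can also track moving optima [14]. The global scheme of Tan et al. [15] starts with a large perturbation. Ours is exponentially small.

Our analysis is related to sampling entire functions along curves [16] and to zero counts on transcendental curves [17, 18]. General Bézout bounds fail for holomorphic maps [19], and the environment partly chooses our curve. We therefore need a zero estimate that is uniform over its choices, which is Lemma 2. Our lower bound uses the integration by parts behind the van Trees inequality [20].

## 3 The Steady-Hand Bandit Policy

Until Theorem 4, observations are exact: $y_s=\mu(x_s,t_s)$.

### 3.1 Analytic reward setting

For $p=(x,t)\in\mathbb C^{d+1}$, let $\operatorname{dist}(p)$ be its distance from $\mathcal X\times\mathbb R$ in the maximum norm. We consider two classes of payouts, both real at real points.

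| Class | Condition on $\mu$ | Exponent $\Lambda$ |
|---|---|---|
| $\mathcal A(b_0)$, $0<b_0\le1$ | holomorphic with $\lvert\mu\rvert\le1$ on $\{\operatorname{dist}<b_0\}$ | $T_w^{1/(d+1)}$ |
| $\mathcal G(A)$, $A>0$ | entire with $\lvert\mu\rvert\le e^{A\operatorname{dist}^2}$ | $(T_w\ln^dT_w)^{2/(2d+1)}$ |

The policy knows $T_w$ and the class. Positive constants $c,C$ depend only on $d$ and the class unless stated otherwise. **Throughout, $T_w$ exceeds a sufficiently large such constant.**

### 3.2 The index

Take positive integers $m_0,\dots,m_d$ and a number $M$ such that every $a_i:=M^{1/m_i}$ is at least $8$. For $z=(z_0,\dots,z_d)$ define

$$B_i(v)=M^4v^{m_i}(v^{m_i}-1),\qquad H(z)=\sum_{i=1}^dM^{21(d+1-i)}\Big[\frac{z_i^{3m_i+1}}{3m_i+1}-z_iB_{i-1}(z_{i-1})\Big].\tag{1}$$

Put $q=21d+7$. If $|z_i|\le a_i^{-q}$ for all $i$, each bracket has modulus at most $3M^{4-q}$. The weights sum to at most $2M^{21d}$, so at such points

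$$|H(z)|\le M^{-2}.\tag{2}$$

The policy runs in blocks. Each block has integer parameters $j,m,1/\eta$, a duration bound $W$ and a radius $b$. In (1) it uses

$$m_0=jm,\qquad m_1=\dots=m_d=m,\qquad M=8^{jm},$$

so $a_0=8$ and $a_1=\dots=a_d=a:=8^j$. It divides $\mathcal X$ into $\eta^{-d}$ cubic cells of half-width $\eta$ and lasts

$$N=\eta^{-d}\,21^{d+1}jm^{d+1}$$

rounds. Let $\tau$ be the time of its first round.

Let $U(b)$ be the set of complex points at maximum-norm distance less than $b$ from $\mathcal X\times\{\tau\}$. For $f$ holomorphic on $U(b)$, set

$$\|f\|^2=(\pi b^2/4)^{-(d+1)}\int_{U(b)}|f|^2 .$$

The mean value inequality gives $|f|\le\|f\|$ on $U(b/2)$.

Finally, let $\omega(u)=4u^3-3u$, applied coordinatewise. It maps $[-1,1]$ onto itself.

> **Algorithm 1: Steady-Hand policy**
>
> Initialize $\hat\mu=0$ and $\beta=1$. In each round $s$ of each block:
>
> 1. Find a cell containing a maximizer of $\hat\mu(\cdot,t_s)$, and let $\bar x$ be its center.
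> 2. Choose $u_s\in[-1,1]^d$ to maximize the index
> $$I_s(u)=\hat\mu(\bar x+\eta\,\omega(u),t_s)+\beta\Big[H\Big(\frac{t_s-\tau}{8^qW},\frac{u}{a^q}\Big)-\frac{1}{dM}\sum_{i=1}^du_i^2\Big].$$
> 3. Play $x_s=\bar x+\eta\,\omega(u_s)$ and observe $y_s$.
>
> At the end of the block, replace $\hat\mu$ by the holomorphic function of least norm that interpolates the block's $N$ observations. Set $\beta=1+\|\hat\mu\|$.

Ties are broken lexicographically. The new estimate is the kernel interpolant for the Bergman kernel of $U(b)$. It is unique, so by conjugation symmetry it is real at real points.

### 3.3 Choosing the hyperparameters

Let $\kappa=3q+19$. The parameters depend on a level $\ell\ge1$ as follows.

| Class | $j$ | $W$ | $b$ | $m$ | $1/\eta$ |
|---|---|---|---|---|---|
| $\mathcal A(b_0)$ | $1$ | $8^{-q-7}b_0$ | $b_0$ | $\ell+2q+12$ | $\lceil2\cdot8^\kappa/b_0\rceil$ |
| $\mathcal G(A)$ | $\ell$ | $8^{\kappa\ell}$ | $8^{q+7+\kappa}W$ | $\lceil(A+1)b^2/\ell\rceil$ | $1$ |

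In both cases $m\ge2q+12$, and $N_\ell$ and $M_\ell$ increase with $\ell$.

Let $\ell^*$ be the largest integer such that $N_{\ell+1}\le W_\ell T_w$ for all $\ell\le\ell^*$. Block $k$ uses level $\min(k,\ell^*)$, and the first $\ell^*$ blocks form the warm-up. Each block then lies in its time interval $[\tau,\tau+W]$, and the following block lies in $[\tau,\tau+2W]$.

### 3.4 Comparison with Quick-Draw

Both policies treat time as an extra coordinate and maximize an interpolant plus a bonus. Quick-Draw's estimate is a convex combination of past payouts, so it cannot predict a peak higher than those already seen. Ours can.

Quick-Draw's bonus measures uncertainty. Ours is negligible at real arms, by (2), but it dominates the estimate at distant complex points. There it fixes the shape of the complex curve of critical points of the index, and every play lies on that curve.

## 4 Regret Bounds

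Our first result says that one block of plays predicts every arm throughout the next block. This holds however inaccurate the estimate behind those plays was, so errors do not accumulate.

**Theorem 1.** *There is a constant $\theta\in(0,1]$, equal to $1$ for the schedule of $\mathcal G(A)$, with the following property. Let $f$ be holomorphic on $U(b)$, have finite norm, and agree with the $N$ observations of a block. Then the estimate fitted to that block satisfies*

$$|f-\hat\mu|\le C\|f\|M^{-\theta}\quad\text{on }\mathcal X\times[\tau,\tau+2W].$$

Since the bonus is small, a good prediction gives small regret in each round.

**Lemma 1.** *In every round, with the current $\hat\mu$, $\beta$ and $M$,*

$$r_s\le2\max_{x\in\mathcal X}|\mu(x,t_s)-\hat\mu(x,t_s)|+2\beta/M .$$

Summing over blocks gives the upper bound.

**Theorem 2.** *Let $\mu$ belong to $\mathcal A(b_0)$ or $\mathcal G(A)$, and let observations be exact. Algorithm 1 has $r_s\le e^{-c\Lambda}$ in every round after the warm-up. For every $T$,*

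$$R_T\le C+Te^{-c\Lambda}.$$

*Both bounds also hold in expectation for a random holomorphic $\mu$, real at real points, if $(\mathbb E|\mu(p)|^2)^{1/2}$ is everywhere at most $C_0$ times the bound defining the class. The constants then also depend on $C_0$.*

Only the constants in this bound can be improved.

**Theorem 3.** *For either class, every $T\ge1$ and every possibly randomized policy with exact observations, some fixed $\mu$ in the class, with payouts in $[0,1]$, gives*

$$\mathbb ER_T\ge c+Te^{-C\Lambda}.$$

## 5 Consequences for the Simulated Test Bed

The test bed of [1] draws a Gaussian field, rescales it to $[0,1]$ and raises it to a power $\alpha$. It uses $d=1$ and a grid of arms, and the covariance family is not named. We allow all arms in $\mathcal X$ and take the squared-exponential covariance.

**Corollary 1.** *Let $Z$ be a centered Gaussian field with covariance $\exp(-|x-x'|^2/(2\rho_x^2)-(t-t')^2/2)$. For an integer $\alpha\ge1$, let*

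$$\mu=\Big(\frac{Z-\min Z}{\max Z-\min Z}\Big)^\alpha ,$$

*with extrema taken over $\mathcal X\times[t_1,t_T]$. With exact observations, Algorithm 1 for $\mathcal G(\alpha(1+d/\rho_x^2))$ satisfies*

$$\mathbb ER_T\le C+T\exp\big(-c(T_w\ln^dT_w)^{2/(2d+1)}\big),$$

*where the constants depend only on $d$, $\rho_x$ and $\alpha$.*

Theorem 3 shows that this exponent is optimal over the class. We do not claim that it is optimal for this particular Gaussian prior.

The experiments in [1] also add white noise. Suppose that each observation has independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. Define

$$r^*(T_w,\sigma)=\limsup_{T\to\infty}\ \inf_{\text{policy}}\ \sup_{\mu\in\mathcal A(b_0)}\frac{\mathbb ER_T}{T}.$$

**Theorem 4.** *For $d=1$ and $0<\sigma\le1$,*

$$e^{-C\Gamma}\le r^*(T_w,\sigma)\le e^{-c\Gamma},\qquad\Gamma=\min\Big\{\sqrt{T_w},\ \ln T_w+\sqrt{\ln(1/\sigma)}\Big\}.$$

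In this setting, regret below every power of $1/T_w$ is therefore possible exactly when $\ln(1/\sigma)/\ln^2T_w\to\infty$.

## 6 Conclusion

For noise-free analytic payouts on a continuum of arms, the minimax regret per round is stretched-exponentially small in the window size. It can be attained without playing a noticeably bad arm after the warm-up.

These results concern information and do not give a practical replacement for Quick-Draw. Our constants are very large, and the policy assumes exact arithmetic and exact maximization. Theorem 4 shows that, for $d=1$, any policy with such a guarantee on $\mathcal A(b_0)$ needs very accurate observations. The dependence on noise for $d\ge2$ remains open, as does the exact rate under the Gaussian prior.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\hat\mu_0$ and $\beta$ be the estimate and scale used during the block. For a cell with center $\bar x$, define

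$$\Psi(z)=\big(\bar x+\eta\,\omega(a^qz_1,\dots,a^qz_d),\ \tau+8^qWz_0\big),\qquad\Omega=\{z:|z_i|<a_i^6\text{ for all }i\}.$$

On $\Omega$, each spatial coordinate of $\Psi$ is within $7\eta a^{3q+18}<\eta a^\kappa$ of $\bar x$. The time coordinate is within $8^{q+6}W$ of $\tau$. By the table in Section 3.3, $\Psi(\Omega)$ therefore lies in the set $U(b/2)$ of the current block, and also in that of the preceding block, if there is one. Hence

$$F(z)=\frac{\hat\mu_0(\Psi(z))}{\beta}-\frac{a^{2q}}{dM}\sum_{i=1}^dz_i^2$$

is holomorphic on $\Omega$, with $|F|\le1+a^{2q+12}/a^m\le2$. The index is $\beta(F+H)$ evaluated at $((t_s-\tau)/(8^qW),\,a^{-q}u)$.

The maximizer $u_s$ is interior to $[-1,1]^d$. Indeed, if $|u_i|=1$, replacing $u_i$ by $-u_i/2$ leaves $\omega(u)$ unchanged. By (2), it raises the index by at least $\beta(3/(4dM)-2/M^2)>0$.

Each round using this cell thus gives a point of the closed unit polydisc at which

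$$\partial_1(F+H)=\dots=\partial_d(F+H)=0.\tag{3}$$

These points have distinct time coordinates. Choose a cell used in at least $\eta^dN=21^{d+1}m_0\cdots m_d$ rounds.

The new estimate $\hat\mu$ is an orthogonal projection of $f$, so $\|\hat\mu\|\le\|f\|$ and $\|f-\hat\mu\|\le\|f\|$. We may assume $f\ne0$. The function $G=(f-\hat\mu)\circ\Psi/\|f\|$ is bounded by $1$ on $\Omega$ and vanishes at the points above. Lemma 2 below gives $|G|\le C/M$ wherever all $|z_i|\le1/2$.

For $\mathcal G(A)$ there is only one cell, and the image of this polydisc contains $\mathcal X\times[\tau,\tau+2W]$. This proves the claim with $\theta=1$.

For $\mathcal A(b_0)$ the image contains a complex ball of constant radius about $(\bar x,\tau)$. The set $\mathcal X\times[\tau,\tau+2W]$ is a compact subset of the convex domain $U(b/2)$, on which $|f-\hat\mu|\le\|f\|$. Hadamard's three-circles inequality along a finite chain of balls gives the bound $\|f\|(C/M)^\theta$ on this set. Up to translation in time, the geometry is the same in every block, and there are finitely many cells. So $\theta$ is a constant. ∎

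**Lemma 2.** *Let $H$ be as in (1), with all $a_i\ge8$. Let $F,G$ be holomorphic on $\Omega$, with $|F|\le2$ and $|G|\le1$. Suppose that $G$ vanishes at $21^{d+1}m_0\cdots m_d$ distinct points of the closed unit polydisc that satisfy (3). Then $|G|\le C_d/M$ wherever all $|z_i|\le1/2$, with $C_d$ depending only on $d$.*

The solutions of (3) form a complex curve that passes close to every point of a grid of roots of unity. We will show that each zero of $G$ reduces $|G|$ near every grid point by a definite factor. We use three classical facts.

- **Normalization** [21]. An analytic set of pure dimension one is the image of a possibly disconnected Riemann surface under a proper holomorphic map. This map is biholomorphic over the smooth points.
- **Green's function** [22]. Suppose each component of a Riemann surface carries a nonconstant bounded holomorphic function. Then the surface has a Green function $g\ge0$, taken to be zero between components. It is symmetric and superharmonic in each variable, and holomorphic maps between such surfaces do not decrease it. If a holomorphic $G$ with $|G|\le1$ has distinct zeros $z^1,\dots,z^n$, then $\ln|G(p)|\le-\sum_kg(z^k,p)$.
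- **Rouché's theorem** [23]. Let two maps into $\mathbb C^d$ be holomorphic near a closed polydisc in $\mathbb C^d$. If no convex combination of them vanishes on its boundary, they have the same number of zeros inside, counted with multiplicity. A zero has multiplicity one exactly when the Jacobian there is nonsingular.

*Proof.* Write $L=\ln M$ and $w_i=z_i^{m_i}$. Since $a_i\ge8$,

$$M\ge8^{m_i}\ge3m_i,\qquad\ln(a_i/4)\ge L/(3m_i).\tag{4}$$

**Step 1: the curve.** Work in the polydisc $\Omega'=\{|z_i|<a_i^5\text{ for all }i\}$. Dividing the $i$th equation of (3) by $M^{21(d+1-i)}$ gives

$$w_i^3-M^4w_{i-1}(w_{i-1}-1)=P_i(z),\qquad1\le i\le d,\tag{5}$$

where

$$P_i=M^{-21}z_{i+1}B_i'(z_i)-M^{-21(d+1-i)}\partial_iF.$$

The first term is absent for $i=d$. On $\Omega'$ we have $|z_{i+1}|\le M^5$ and $|B_i'|\le3m_iM^{14}\le M^{15}$. Cauchy's estimate gives $|\partial_iF|\le1$. Thus $|P_i|\le1/2$.

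Let $V\subset\Omega'$ be the solution set of (5). On $V$ we have $|w_i|^3\le3M^{14}<M^{15}$ for $i\ge1$. Hence $V\cap\{|z_0|\le r\}$ is compact for each $r<a_0^5$.

The fibers of $z_0$ on $V$ are compact analytic subsets of a polydisc, so they are finite. Since $V$ is defined by $d$ equations in $d+1$ variables, it has pure dimension one. The bounded function $z_0$ is nonconstant on each component. From now on we lift subsets of $V$ to its normalization, and $g$ denotes the Green function there.

**Step 2: nested parts of the curve.** Fix $\zeta=(\zeta_0,\dots,\zeta_d)$ with $\zeta_i^{m_i}=1$. Using principal roots, put

$$D_i=\{\zeta_iw^{1/m_i}:|w-1|<1/2\}.$$

For $0\le i\le d$ define

$$V_i=\{z\in V:\ z_k\in D_k\text{ for all }k<i,\ \ |z_i|\le a_i\},\qquad K_i=V_i\cap\{|z_i|\le1\}.$$

If $z\in V_i$ and $k<i$, then $|w_{k+1}|\le M$ and $|w_k|>1/2$. Equation (5) then gives

$$|w_k-1|\le\frac{2(M^3+1/2)}{M^4}\le\frac3M,\qquad|z_k-\zeta_k|\le\frac6M.\tag{6}$$

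So $z_k$ stays in a compact subset of $D_k$, and $V_i$ is compact.

Let $\delta=M^{-6}$. For $i<d$ we claim that

$$z\in V_i\ \text{ and }\ |z_i-\zeta_i|\le\delta\quad\Longrightarrow\quad z\in K_{i+1}.\tag{7}$$

Indeed, such a point has $z_i\in D_i$ and $|w_i-1|\le2m_i\delta\le M^{-5}$. By (5), $|w_{i+1}|^3\le2/M+1/2<1$.

**Step 3: the last part is a disc.** Fix $z_d=v$ with $|v|<a_d$. Regard (5) as a system in $w_0,\dots,w_{d-1}$ on the polydisc $|w_k-1|\le1/2$, with $z_k=\zeta_kw_k^{1/m_k}$. On the face $|w_k-1|=1/2$,

$$|M^4w_k(w_k-1)|\ge M^4/4>M^3+1/2\ge|w_{k+1}^3-P_{k+1}|.$$

By Rouché's theorem the system has exactly one solution, and that solution is simple. The implicit function theorem gives a holomorphic map $\varphi$ from $\{|v|<a_d\}$ into the smooth part of $V$, with $K_d=\varphi(\{|v|\le1\})$. Set $p=\varphi(\zeta_d)$.

**Step 4: a lower bound on the Green function.** Define $\gamma_d=L/(3m_d)$ and $\gamma_i=\gamma_{i+1}/(21m_i)$. We prove by downward induction that $g(\cdot,p)\ge\gamma_i$ on $K_i$.

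For $i=d$ and $|v|\le1$, compare with the Green function of the disc of radius $a_d$. By (4),

$$g(\varphi(v),p)\ge\ln\Big|\frac{a_d^2-v\bar\zeta_d}{a_d(v-\zeta_d)}\Big|\ge\ln\frac{a_d}4\ge\gamma_d .$$

For $i<d$, consider the open set

$$O=\{z\in V:\ z_k\in D_k\text{ for all }k<i,\ \ \delta<|z_i-\zeta_i|<a_i/2\}.$$

Its closure lies in the compact set $V_i$. Each boundary point therefore has $|z_i-\zeta_i|$ equal to $\delta$ or to $a_i/2$. In the first case $g(z,p)\ge\gamma_{i+1}$, by (7) and the induction hypothesis. In the second case $g(z,p)\ge0$. Since $\ln|z_i-\zeta_i|$ is harmonic on $O$, the minimum principle gives

$$g(z,p)\ge\gamma_{i+1}\,\frac{\ln\big(a_i/(2|z_i-\zeta_i|)\big)}{\ln\big(a_i/(2\delta)\big)}\qquad(z\in O).$$

A point of $K_i$ either lies in $K_{i+1}$ by (7), or lies in $O$ with $|z_i-\zeta_i|\le2$. In the latter case the numerator is at least $L/(3m_i)$ and the denominator is at most $7L$. This completes the induction.

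The given zeros of $G$ lie in $K_0$, and $\gamma_0\ge L/(21^{d+1}m_0\cdots m_d)$. Hence $|G(p)|\le e^{-L}=1/M$.

**Step 5: from the grid to the polydisc.** By (6), each of the first $d$ coordinates of $p$ is within $6/M$ of the corresponding coordinate of $\zeta$. The last coordinates agree. Cauchy's estimate gives $|\partial_iG|\le1$ on the polydisc of radius $2$. Therefore

$$|G(\zeta)|\le(6d+1)/M$$

for every $\zeta$ in the grid of roots of unity.

Write $G=\sum_\nu G_\nu z^\nu$, so that $|G_\nu|\le\prod_ia_i^{-\nu_i}$. Let $G^\circ$ be the sum of the terms with $\nu_i<m_i$ for all $i$. On the closed unit polydisc,

$$|G-G^\circ|\le(d+1)2^{d+1}/M .$$

Thus $|G^\circ|\le C_d/M$ on the grid. By discrete Fourier inversion, every coefficient of $G^\circ$ obeys the same bound. Summing a geometric series for $|z_i|\le1/2$ proves the lemma. ∎

### A.2 Proof of the upper bounds

**Proof of Lemma 1.** By (2), the bonus in the index varies by at most $\beta(2M^{-2}+M^{-1})\le2\beta/M$ over $[-1,1]^d$. Some $u$ represents a global maximizer of $\hat\mu(\cdot,t_s)$. Hence $\hat\mu(x_s,t_s)\ge\max_x\hat\mu(x,t_s)-2\beta/M$. Replacing $\hat\mu$ by $\mu$ on both sides gives the claim. ∎

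**Proof of Theorem 2.** We treat random $\mu$, which includes the deterministic case. The volume of $U(b)$ is at most $(\pi(1+b)^2)^{d+1}$. So $\mathbb E\|\mu\|\le C$ for $\mathcal A(b_0)$, and $\mathbb E\|\mu\|\le Ce^{Ab^2}$ for $\mathcal G(A)$. In particular, the first block contributes at most a constant to $\mathbb ER_T$.

Consider a round in a block that follows one of level $\ell$, and take norms in that earlier block. We have $\beta\le1+\|\mu\|$. Theorem 1 and Lemma 1 give $r_s\le C(1+\|\mu\|)M_\ell^{-\theta}$. For $\mathcal G(A)$ we have $\theta=1$ and $M_\ell\ge e^{(A+1)b_\ell^2}$. Therefore $\mathbb Er_s\le e_\ell$, where

$$e_\ell=C8^{-\theta\ell}\ \text{ for }\mathcal A(b_0),\qquad e_\ell=Ce^{-b_\ell^2}\ \text{ for }\mathcal G(A).$$

In both cases $\sum_\ell N_{\ell+1}e_\ell\le C$. Hence $\mathbb ER_T\le C+Te_{\ell^*}$.

It remains to bound $e_{\ell^*}$. By maximality, $N_{\ell^*+2}>W_{\ell^*+1}T_w$. For $\mathcal A(b_0)$ this gives $\ell^*\ge cT_w^{1/(d+1)}$.

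For $\mathcal G(A)$ we have $N_\ell\le CW_\ell^{2d+2}/\ell^d$, so

$$W_{\ell^*}^{2d+1}\ge cT_w(\ell^*)^d.$$

This first implies $\ell^*\ge c\ln T_w$. Substituting back gives $b_{\ell^*}^2\ge W_{\ell^*}^2\ge c\Lambda$. In both cases $e_{\ell^*}\le e^{-c\Lambda}$ for large $T_w$. ∎

**Proof of Corollary 1.** Write $\tilde p=(x/\rho_x,t)$. With independent standard normal variables $\xi_\nu$, we may represent the field as

$$Z(p)=e^{-\sum_i\tilde p_i^2/2}\sum_\nu\xi_\nu\,\tilde p^{\,\nu}/\sqrt{\nu!}.$$

This series is almost surely entire. With $A_0=1+d/\rho_x^2$,

$$\mathbb E|Z(p)|^2=e^{2|\operatorname{Im}\tilde p|^2}\le e^{2A_0\operatorname{dist}(p)^2}.$$

Let $D=\max Z-\min Z$ and $p_0=(0,t_1)$. Choose $4\alpha+1$ further distinct points $p_i$ in $\mathcal X\times\{t_1\}$, at fixed arms. The differences $Z(p_i)-Z(p_0)$ form a nondegenerate Gaussian vector, and each has modulus at most $D$. Hence $\Pr(D<u)\le Cu^{4\alpha+1}$, and so $\mathbb ED^{-4\alpha}\le C$ uniformly in $T$ and $T_w$.

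Since $|\mu(p)|\le(1+|Z(p)-Z(p_0)|/D)^\alpha$, Cauchy–Schwarz and Gaussian moment bounds give

$$\mathbb E|\mu(p)|^2\le Ce^{2\alpha A_0\operatorname{dist}(p)^2}.$$

The random case of Theorem 2 now applies. ∎

### A.3 Proof of Theorem 3

Both classes contain the two payouts $c(1\pm x^{(1)})$, where $x^{(1)}$ is the first coordinate and $c$ is small. They force constant expected regret in the first round. It therefore suffices to prove the bound $Te^{-C\Lambda}$.

Let

$$m=\lceil\Lambda\rceil\ \text{ for }\mathcal A(b_0),\qquad m=\lceil\Lambda/\ln T_w\rceil\ \text{ for }\mathcal G(A).$$

Put $K=m^d\ge4$, $n=\lfloor K/4\rfloor$ and $J=\lfloor T/n\rfloor$. Since $K\le e^{C\Lambda}$, the constant bound already covers $T<n$. Assume $J\ge1$.

The Hermite–Fejér basis at the $m$ Chebyshev nodes consists of polynomials of degree less than $2m$ [24]. They are nonnegative on $[-1,1]$ and sum to one, and each equals one at its own node. Let $\phi_1,\dots,\phi_K$ be their tensor products. For $\xi\in[0,1]^{J\times K}$ define

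$$\mu_\xi(x,t)=\varepsilon\sum_{i=1}^J\sum_{k=1}^K\xi_{ik}\,\phi_k(x)\operatorname{sinc}^2(T_wt/n-i),\qquad\operatorname{sinc}u=\frac{\sin\pi u}{\pi u}.$$

Parseval's identity gives $\sum_{i\in\mathbb Z}|\operatorname{sinc}(u-i)|^2\le e^{2\pi|\operatorname{Im}u|}$. In particular, the payouts lie in $[0,\varepsilon]$.

By Bernstein's growth inequality, a polynomial of degree at most $2m$ bounded by $1$ on $[-1,1]$ has modulus at most $(1+2|z|)^{2m}$ at $z\in\mathbb C$. Apply this in each spatial variable and use $n\ge K/8$. With $y=\operatorname{dist}(p)$,

$$|\mu_\xi(p)|\le\varepsilon\,(3+2y)^{2md}\exp(16\pi yT_w/K).\tag{8}$$

For $\mathcal A(b_0)$ we have $y\le1$ and $T_w/K\le\Lambda$, so (8) is at most $\varepsilon e^{C\Lambda}$. For $\mathcal G(A)$ we have $T_w/K\le\sqrt\Lambda$ and

$$m\ln(3+2y)\le m\ln(3+2m)+y\le C\Lambda+y,$$

so (8) is at most $\varepsilon e^{C\Lambda+Ay^2}$. In either case, $\varepsilon=e^{-C\Lambda}$ puts every $\mu_\xi$ in the class.

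Draw $\xi$ from the prior of Lemma 3 below, and condition on the policy's random seed. The first $Jn\le JK/4$ observations are adaptively chosen linear functionals of $\xi$. In round $s=in$, the observed payout is $\varepsilon\sum_k\phi_k(x_s)\xi_{ik}$, while the best payout is $\varepsilon\max_k\xi_{ik}$. Lemma 3 gives

$$\mathbb ER_T\ge c\,\varepsilon JK^{-3}\ge c\,\varepsilon TK^{-4}\ge Te^{-C\Lambda}.$$

Some fixed $\xi$ attains at least this average. ∎

Taking $m=4$ and $\varepsilon=c/T_w$ instead makes every $\mu_\xi$ $1$-Lipschitz in space and time, by (8) and Cauchy's estimate. The same argument then gives regret $\Omega(T/T_w)$ for Lipschitz payouts, as stated in the introduction.

**Lemma 3.** *For each $K\ge4$ there is a probability density on $[0,1]$ with the following property. Let the entries of $\xi\in[0,1]^{J\times K}$ be independent with this density. Suppose a deterministic procedure observes at most $JK/4$ adaptively chosen linear functionals of $\xi$. For each row $i$, suppose these data determine a probability vector $(\lambda_{ik})_k$ and the value $Y_i=\sum_k\lambda_{ik}\xi_{ik}$. Then, for an absolute constant $c$,*

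$$\sum_{i=1}^J\mathbb E\big[\max_k\xi_{ik}-Y_i\big]\ge cJK^{-3}.$$

*Proof.* We first show that the data cannot predict which entries are close to $1$. We then show that small regret would give such a prediction.

**The prior.** Let $\gamma=1/(128K)$. Define $\chi(u)=\sin^2(\pi u/(2\gamma))$ on $[0,\gamma]$, let $\chi=1$ on $[\gamma,1-\gamma]$, and set $\chi(1-u)=\chi(u)$. Extend $\chi$ by zero outside $[0,1]$.

Use the $C^1$ density $f(u)=e^{3u}\chi(u)/Z_0$. Its normalizer satisfies $Z_0\ge6$, so $f\le4$. On $(0,1)$ write

$$f'/f=3+h_0-h_1,\qquad h_0=\frac{\chi'}{\chi}\mathbf 1_{(0,\gamma)},\qquad h_1=-\frac{\chi'}{\chi}\mathbf 1_{(1-\gamma,1)}.$$

Both $h_0$ and $h_1$ are nonnegative. Direct integration against $f$ gives

$$\mathbb Eh_0\le1/4,\qquad\mathbb Eh_1\le4,\qquad\mathbb Eh_1^2\le20/\gamma.$$

**Integration by parts.** The data confine $\xi$ to an affine subspace $\mathcal S$ of dimension at least $3JK/4$. The posterior density on $\mathcal S$ is proportional to $P(\xi)=\prod_{i,k}f(\xi_{ik})$. This follows by induction from Fubini's theorem, because each functional is fixed given the earlier observations.

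Let $\bar\xi\in\mathcal S$ be the posterior mean. The vector field $(\xi-\bar\xi)P(\xi)$ is $C^1$, compactly supported and tangent to $\mathcal S$. Its divergence on $\mathcal S$ therefore integrates to zero, which gives

$$\dim\mathcal S=\sum_{i,k}\mathbb E\big[(h_1(\xi_{ik})-h_0(\xi_{ik})-3)(\xi_{ik}-\bar\xi_{ik})\mid\text{data}\big].$$

The constant $3$ contributes nothing. The terms with $h_0$ contribute at most $JK/4$ in expectation. Hence

$$\sum_i\mathbb EQ_i\ge JK/2,\qquad Q_i:=\sum_kh_1(\xi_{ik})\,|\xi_{ik}-\bar\xi_{ik}|.\tag{9}$$

**Comparison with regret.** Fix a row and drop its index. Put

$$\Delta=\max_k\xi_k-Y\in[0,1],\qquad S=\sum_kh_1(\xi_k).$$

Then $\mathbb ES^2\le20K^2/\gamma$.

Let $k^*$ be the first index maximizing $\lambda_k$. It is determined by the data, and $\lambda_{k^*}\ge1/K$. Hence $\max_k\xi_k-\xi_{k^*}\le K\Delta$, and so $|\xi_{k^*}-Y|\le K\Delta$. Since the posterior mean minimizes squared error,

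$$\mathbb E(\xi_{k^*}-\bar\xi_{k^*})^2\le\mathbb E(\xi_{k^*}-Y)^2\le K^2\,\mathbb E\Delta .$$

If $k\ne k^*$ and $h_1(\xi_k)>0$, then either $K\Delta\ge\gamma$ or $\xi_{k^*}>1-2\gamma$. Therefore

$$Q\le S\,|\xi_{k^*}-\bar\xi_{k^*}|+S\,\mathbf 1\{K\Delta\ge\gamma\}+\sum_{k\ne k'}h_1(\xi_k)\mathbf 1\{\xi_{k'}>1-2\gamma\}.$$

By independence, the last sum has mean at most $32\gamma K^2=K/4$. By Cauchy–Schwarz and Markov's inequality, the first two terms have total mean at most $CK^{5/2}\sqrt{\mathbb E\Delta}$.

Sum over rows, and use (9) and concavity of the square root:

$$K/4\le CK^{5/2}\Big(\frac1J\sum_i\mathbb E\Delta_i\Big)^{1/2}.$$

Rearranging proves the lemma. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Let $\Gamma_0=\min\{\sqrt{T_w},\sqrt{\ln(1/\sigma)}\}$. Since $\Gamma\le\ln T_w+\Gamma_0$, it suffices to give two policies. The first has long-run regret $T_w^{-c}$ per round. The second has long-run regret $e^{-c\Gamma_0}$ per round whenever $\Gamma_0$ exceeds a constant.

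The first policy uses blocks of $\lfloor\sqrt{T_w}\rfloor$ rounds. In each block, it pulls each of $\lceil T_w^{1/8}\rceil$ equally spaced arms $\lceil T_w^{1/4}\rceil$ times, and then commits to the empirical best. Payouts in $\mathcal A(b_0)$ are $C$-Lipschitz. So exploration, discretization, drift and estimation together cost $O(T_w^{-1/8}\sqrt{\ln T_w})$ per round.

The second policy uses the parameters for $\mathcal A(b_0)$ with the fixed value $m=\lfloor c_1\Gamma_0\rfloor$, where $c_1$ is a small constant. Then $N\le Cm^2\le WT_w$. Let $h=\lfloor WT_w/N\rfloor$. Run Algorithm 1 with blocks of $hN$ rounds, fitting only every $h$th observation. The proofs of Theorem 1 and Lemma 1 apply unchanged.

Let $\Pi(t)$ be the polynomial of degree less than $N$ that interpolates the noise at the $N$ fitted times. These times are equally spaced, at least $W/(2N)$ apart. On $U(b_0)$, the time coordinate is within $2b_0$ of each of them. Lagrange's formula gives

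$$\mathbb E\sup_{U(b_0)}|\Pi|\le\sigma\sum_{i=1}^N\frac{(4b_0N/W)^{N-1}}{(i-1)!\,(N-i)!}\le\sigma C^N\le e^{-m},$$

where the last step holds for small $c_1$.

The function $\mu+\Pi$ agrees exactly with the fitted observations. Applying Theorem 1 to it, followed by Lemma 1, gives $\mathbb Er_s\le C8^{-\theta m}+Ce^{-m}$ after the first block.

**Lower bound.** A randomized policy can simulate noise, so Theorem 3 gives $r^*\ge e^{-C\sqrt{T_w}}$.

For the other term, let $k\ge2$ be an even integer, and put $\varepsilon=2^{-k-4}$ and $v_i=(2i-1)k$. With independent fair bits $\xi_i$, define

$$\mu(x,t)=\varepsilon\Big(1-x^2+2x^k\sum_{i\ge1}\xi_ie^{-(t-v_i)^2}\Big).$$

For $|x|\le2$ and $|\operatorname{Im}t|\le1$, its modulus is at most $\varepsilon(5+4e\,2^k)\le1$. So $\mu\in\mathcal A(b_0)$.

Episode $i$ consists of the $2kT_w$ rounds with $t_s\in(v_i-k,v_i+k]$. During it, the terms of the sum with other indices total at most $1/4$. Call a pull *far* if $|x_s|\ge e^{-k}$.

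- If $\xi_i=0$, a far pull in episode $i$ costs at least $\varepsilon e^{-2k}/2$.
- If $\xi_i=1$ and the episode has no far pull, the round at time $v_i$ costs at least $\varepsilon/2$, by comparison with the arm $x=1$.

Fix the other bits. Stop the interaction when the first far pull of episode $i$ is chosen, before its payout is seen, or else at the end of the episode.

Before the episode, changing $\xi_i$ changes each observed mean by at most $e^{-(t_s-v_i)^2}$. During the stopped episode, it changes each by at most $e^{-k^2}$. The Kullback–Leibler divergence between the two stopped histories is therefore at most $CkT_we^{-2k^2}/\sigma^2$. We can make this at most $1/2$ with $k\le C\sqrt{\ln(T_w/\sigma)}$.

By Pinsker's inequality, the two probabilities of a far pull differ by at most $1/2$. Each episode thus has expected regret at least $\varepsilon e^{-2k}/8$. Dividing by its length,

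$$r^*\ge\frac{\varepsilon e^{-2k}}{16kT_w}\ge\exp\Big(-C\big(\ln T_w+\sqrt{\ln(1/\sigma)}\big)\Big).$$

The larger of the two lower bounds is at least $e^{-C\Gamma}$. ∎
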